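\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem*{main}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\widetilde r}
\newcommand{\eps}{\varepsilon}
\newcommand{\oD}{\overline D}
\newcommand{\adiam}{\operatorname{adiam}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\proofin}[1]{\par\smallskip\noindent Proof in Subsection~\ref{#1}.}

\title{From a one-step identity to uniform Monte Carlo and\\
neural network approximations of the Poisson problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
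\maketitle

\begin{abstract}
Beznea, C\^impean, Lupa\c scu-Stamate, Popescu and Zarnescu showed that a walk on
spheres with a fixed number of steps approximates the solution of the Poisson problem
in the sup-norm, with one set of samples serving all points. This note has two aims.

The first is a short proof of their theorem in its full generality: arbitrary bounded
open sets, H\"older data and inexact distance functions. The bias is computed by a
telescoping identity and estimated by one-step inequalities for the walk. No stochastic
integrals, exponential moments of exit times or limits of the walk are needed. Three
constants and one limit in the original statement require correction, as we show by
examples, and we prove the corrected statement.

The second is to deduce their approximation theorem for ReLU networks, with a smaller
bound on the size.
\end{abstract}

\tableofcontents

\section{Introduction}

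In high dimensions a boundary value problem cannot be solved on a grid, but its solution
at one point can still be computed as an average over random paths. It is less clear
that one collection of random inputs can serve all points of the domain at once. This
uniformity is what turns a Monte Carlo method into an approximating function, and then
into a deep neural network (DNN).

For the Poisson equation it was established by Beznea, C\^impean, Lupa\c scu-Stamate,
Popescu and Zarnescu \cite{BCLPZ}. Most of their proof is spent on the bias of the
estimator, which they study by following the walk along a Brownian path. We show that it
is enough to look at a single step.

\subsection{A brief account of the main results}

Let $D\subset\R^d$ be bounded and open, with diameter $\ell$, and let $r(x)$ be the
distance from $x\in\oD$ to $\partial D$. Note that $r\le\ell/2$. We write $|h|_\infty$ for
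the sup-norm and $|h|_\alpha$ for the $\alpha$-H\"older seminorm on $D$. Throughout,
$f$ and $g$ are $\alpha$-H\"older on $D$ for some $\alpha\in(0,1]$ and are extended to
$\oD$ by continuity, and $u$ solves
\begin{equation}\label{e:pde}
\tfrac12\Delta u=-f\ \text{ in }D,\qquad u=g\ \text{ on }\partial D.
\end{equation}
The equation is meant weakly, and the boundary values are taken at the regular points.

As in \cite{BCLPZ}, for $\beta\in(0,1]$ and $\eps_0\ge0$, a
\emph{$(\beta,\eps_0)$-distance} is a Lipschitz function $\tr$ on $\oD$ such that
$0\le\tr\le r$ everywhere and $\tr\ge\beta r$ on $\{r\ge\eps_0\}$. Let $U,U_1,U_2,\dots$
be uniform on the unit sphere, and let $Y$ have density proportional to the Green
function of the unit ball with pole at $0$, all independent. The walk on spheres (WoS)
and its score are
\begin{gather}
X_0^x=x,\qquad X_k^x=X_{k-1}^x+\tr(X_{k-1}^x)\,U_k\in\oD,\notag\\
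Z(x)=g(X_M^x)+\frac1d\sum_{k=1}^M\tr^{\,2}(X_{k-1}^x)\,
f\bigl(X_{k-1}^x+\tr(X_{k-1}^x)Y\bigr).\label{e:Z}
\end{gather}
The estimator $u_M^N$ is the average of $N$ independent copies of the random function
$Z$. Its mean is $u_M(x):=\E Z(x)$.

\begin{main}[Part I; the constants are given in Theorem~\ref{t:main}]
For $F\subset D$ there are explicit $A,B,C_1,C_2$, independent of $N$, such that for all
$\gamma>0$
\[
\PP\Bigl(\sup_F|u-u_M^N|\ge\gamma\Bigr)\le
2\exp\Bigl(C_1-\frac{N((\gamma-A)^+)^2}{2C_2^2}\Bigr),\qquad
\E\sup_F|u-u_M^N|\le A+\frac B{\sqrt N}.
\]
If $F$ is compact, or if $D$ is regular and $F=D$, the mean error tends to zero as
$N\to\infty$, $M\to\infty$ and $\eps_0\to0$, in this order. The bounds are fully
quantitative under a uniform exterior ball condition, and they improve on defective
convex domains.
\end{main}

\begin{rem}
This is \cite[Theorem 2.26]{BCLPZ}. Three constants and one limit printed there are
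incorrect, and Section~\ref{s:tests} gives counterexamples. Correcting the tail bound
changes $B$ by a factor of at most $\sqrt2$. Remark~\ref{r:compare} lists the differences
between the two statements, including the two printed values that we do not claim.
\end{rem}

\begin{main}[Part II; the hypotheses are given in Theorem~\ref{t:dnn}]
Let $D$ satisfy a uniform exterior ball condition, and let $\phi_f,\phi_g,\phi_r$ be
sufficiently accurate ReLU approximations of $f,g,r$. Put
$S=d+\size(\phi_f)+\size(\phi_g)+\size(\phi_r)$. There is an explicit random ReLU network
which, with probability at least $1-\eta$, is within $\gamma$ of $u$ on all of $D$, and
whose size is
\[
\mathcal O\Bigl(d^5\gamma^{-12/\alpha-2}\log^3\tfrac1\gamma\,\log\tfrac d\gamma\,
\bigl[d^3\gamma^{-4/\alpha}\log\tfrac1\gamma+\log\tfrac1\eta\bigr]
\log(2+|\phi_r|_1)\,S\Bigr).
\]
If $D$ is also defective convex, the size is
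\[
\mathcal O\Bigl(d^2\gamma^{-2}\log^4\tfrac d\gamma\,
\bigl[d^2\log\tfrac d\gamma+\log\tfrac1\eta\bigr]\log(2+|\phi_r|_1)\,S\Bigr).
\]
\end{main}

In \cite{BCLPZ} the factors in front of the square brackets are
$d^7\gamma^{-16/\alpha-4}\log^4\frac1\gamma$ and $d^3\gamma^{-2}\log^4\frac d\gamma$.

\subsection{On earlier work}

\paragraph{Uniform approximation by WoS}
The algorithm is due to Muller \cite{Mu}. Grohs and Herrmann \cite{GH} used it to build
networks approximating $u$ in $L^2$ on convex domains. The closest work is
\cite{BCLPZ}. Besides the setting, we take four ideas from it: combining a very fine net
with Hoeffding's bound, using the mean exit time as a supermartingale, using $\sqrt r$ as
a Lyapunov function, and comparing $D$ with annuli. Kleinberg and Kruse \cite{KK} have
extended the method to equations with drift and killing, for convex domains and Lipschitz
data.

\paragraph{The number of steps}
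Motoo \cite{Mo} treated convex domains. Binder and Braverman \cite{BB} found the optimal
orders for general classes of domains, and their Claim 12 bounds the mean number of long
steps by the second moment of the walk. Applying a barrier directly to the transition
operator of a chain is a standard device; see for instance Milstein and Tretyakov
\cite{MT}. The exponential tail needed here is \cite[Proposition 2.11]{BCLPZ}. It is
reproved in \cite[Lemmas 3.6 and 3.7]{KK}, with almost the same rate as ours, from upper
and lower bounds on exponential moments of Brownian exit times.

\paragraph{Iterated means and boundary estimates}
When $f=0$, the function $u_M$ is an iterated mean of an extension of the boundary data.
This way of solving the Dirichlet problem goes back to Lebesgue \cite{Le}, and our
formula for the bias takes that point of view. Pointwise estimates similar to our
Proposition~\ref{p:ug}, with finer moments of the exit time, are given by C\^impean,
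Popescu and Zarnescu \cite[Proposition 1.4]{CPZ}.

\subsection{The contribution of this note}

\paragraph{One identity for the bias}
In \cite{BCLPZ} the source and the boundary data are handled separately. The boundary
part needs the limit of the infinite walk, a comparison of that limit with the Brownian
exit point, and an estimate for increments between two stopping times. We replace all of
this by $u(x)-u_M(x)=\E(u-g)(X_M^x)$ and a pointwise bound on $u-g$.

\paragraph{One induction for the number of steps}
The tail bound for general domains is obtained in \cite{BCLPZ} from It\^o's formula,
H\"older's inequality, an exponential estimate for stochastic integrals and an
exponential moment of the exit time. Here it follows, with a better exponent, from
$\E|y+\rho U|^2=|y|^2+\rho^2$. The same induction covers defective convex domains.

\paragraph{One barrier for the exterior ball condition}
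A product of two elementary functions replaces the exact solution on an annulus and the
case analysis of its derivative. It works in every dimension.

\paragraph{The sampling error}
This part keeps the scheme of \cite{BCLPZ}, and we claim no new idea in it. We use a
separated set in place of a cubic grid, and we read both the tail and the mean from one
exponential moment.

\subsection{Plan of the paper}

Section~\ref{s:main} states the intermediate estimates and the main theorem, and
Section~\ref{s:dnn} states the consequence for networks. All proofs are in
Section~\ref{s:proofs}. Section~\ref{s:tests} contains the counterexamples, which the
proofs do not use.

\section{Statement of the main results}\label{s:main}

\subsection{The representation formula and the mean exit time}\label{ss:rep}

Let $W^x$ be a Brownian motion started at $x\in\oD$. Put
$\tau=\inf\{t\ge0:W_t^x\notin D\}$ and $v(x)=\E\tau$. The solution of \eqref{e:pde} is
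continuous in $D$ and is given by
\begin{equation}\label{e:rep}
u(x)=\E g(W^x_\tau)+\E\int_0^\tau f(W_t^x)\,dt;
\end{equation}
see \cite[Theorem 6]{Ge}. We use this formula on $\oD$, so that $u=g$ and $v=0$ on
$\partial D$. We also use Dynkin's formula: if $\varphi$ is $C^2$ near $\oD$, then
\begin{equation}\label{e:dynkin}
\varphi(x)=\E\varphi(W_\tau^x)-\tfrac12\E\int_0^\tau\Delta\varphi(W^x_t)\,dt.
\end{equation}
Define a constant and a concave nondecreasing function by
\[
C_0=2|g|_\infty+\frac{\ell^2}d|f|_\infty,\qquad
\Phi(t)=|g|_\alpha\,d^{\alpha/2}t^{\alpha/2}+|f|_\infty t,\quad t\ge0 .
\]

\begin{prop}\label{p:ug}
On $\oD$ we have $|u-g|\le\Phi(v)$ and $|u-g|\le C_0$.
\proofin{pf:rep}
\end{prop}

The \emph{annular diameter} of \cite{BCLPZ} is
\[
\adiam(D)=\sup_{y\in\partial D}\ \inf\frac{(R_1-R_0)R_1}{R_0},
\]
where the infimum is over all annuli $\{z:R_0<|z-a|<R_1\}\supset D$ with $|y-a|=R_0>0$.
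If $D$ has an exterior ball of radius $R$ at each boundary point, we may take $R_0=R$ and
$R_1=R+\ell$, so $\adiam(D)$ is finite.

\begin{prop}\label{p:ball}
If $\adiam(D)<\infty$, then $v\le2\adiam(D)\,r$.
\proofin{pf:rep}
\end{prop}

\subsection{One step of WoS and the time to reach the shell}\label{ss:wos}

Let $Ph(x)=\E h(x+\tr(x)U)$ be the transition operator of the walk.

\begin{lem}\label{l:step}
For $x\in\oD$,
\begin{equation}\label{e:step}
u(x)=Pu(x)+\frac{\tr^{\,2}(x)}d\,\E f(x+\tr(x)Y),\qquad
v(x)=Pv(x)+\frac{\tr^{\,2}(x)}d .
\end{equation}
\proofin{pf:wos}
\end{lem}

From now on $\eps>0$ and $\eps\ge\eps_0$. For the walk started at $x$, let
$T=\inf\{k\ge0:r(X_k^x)<\eps\}$. Put $\rad(D)=\sup_Dr$. For $0\le\delta<1$, the set $D$
is \emph{$\delta$-defective convex} if $\Delta r\le\delta/(2\rad(D))$ in $D$ in the sense
of distributions. For a convex set $r$ is concave, so this holds with $\delta=0$.

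\begin{prop}\label{p:shell}
For $x\in D$ and $M\ge0$,
\[
\PP(T>M)\le2\exp\Bigl(-\frac{\beta^2\eps^2}{2\ell^2}M\Bigr).
\]
If $D$ is $\delta$-defective convex, then also
\[
\PP(T>M)\le\Bigl(1-\frac{\beta^2(1-\delta)}{8d}\Bigr)^M\sqrt{\frac{r(x)}\eps}.
\]
\proofin{pf:wos}
\end{prop}

In particular $T$ is almost surely finite. As in \cite{BCLPZ}, set
\[
v(x,\eps)=\E v(X_T^x),\qquad v(F,\eps)=\sup_{x\in F}v(x,\eps),\qquad
|v|_\infty(\eps)=\sup_{\{r\le\eps\}}v .
\]
By definition $v(F,\eps)\le|v|_\infty(\eps)$.

\begin{prop}\label{p:small}
Let $F\subset D$ be compact, or let $D$ be regular for the Dirichlet problem and $F=D$.
Then $v(F,\eps)\to0$ as $\eps\to0$, uniformly over all $(\beta,\eps)$-distances $\tr$.
\proofin{pf:wos}
\end{prop}

\subsection{The bias after a fixed number of steps}\label{ss:bias}

\begin{prop}\label{p:bias}
For $x\in D$ and $M\ge1$ we have $u(x)-u_M(x)=\E(u-g)(X_M^x)$, and
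\[
|u(x)-u_M(x)|\le\Phi\bigl(v(x,\eps)\bigr)+C_0\,\PP(T>M).
\]
\proofin{pf:bias}
\end{prop}

\subsection{Monte Carlo estimates in the tail and in the mean}\label{ss:mc}

For $M,K\ge1$ put $n=K(2+|\tr|_1)^{\lceil M/\alpha\rceil}$,
$\kappa=(\ell/n)^{1-\alpha}$ and
\[
\omega=\Bigl(|g|_\alpha+\frac{\ell^2|f|_\alpha+2\kappa\ell|f|_\infty}d\Bigr)
\Bigl(\frac\ell K\Bigr)^\alpha .
\]

\begin{lem}\label{l:net}
There is a deterministic set $\Xi\subset D$ of at most $n^d$ points with the following
property. For each $x\in D$ there is $y\in\Xi$ such that $|Z(x)-Z(y)|\le\omega$ for all
values of $U_1,\dots,U_M,Y$.
\proofin{pf:mc}
\end{lem}

\begin{thm}\label{t:main}
Let $D$ be bounded and open, let $f,g$ be $\alpha$-H\"older, and let $\tr$ be a
$(\beta,\eps_0)$-distance. Let $F$ be any nonempty subset of $D$, let $N,M,K\ge1$, and let
$\eps>0$ with $\eps\ge\eps_0$. Set $\theta=\exp(-\beta^2\eps^2M/(2\ell^2))$ and
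\begin{align*}
A&=2\omega+d^{\alpha/2}|g|_\alpha v(F,\eps)^{\alpha/2}+|f|_\infty v(F,\eps)
+\Bigl(4|g|_\infty+\frac2d\ell^2|f|_\infty\Bigr)\theta,\\
C_1&=d\bigl(\lceil M/\alpha\rceil\log(2+|\tr|_1)+\log K\bigr),\qquad
C_2=|g|_\infty+\frac Md\ell^2|f|_\infty,\qquad B=C_2\sqrt{2(C_1+\log2)}.
\end{align*}
Then for every $\gamma>0$,
\begin{gather}
\PP\Bigl(\sup_F|u-u_M^N|\ge\gamma\Bigr)\le
2\exp\Bigl(C_1-\frac{N((\gamma-A)^+)^2}{2C_2^2}\Bigr),\label{e:tail}\\
\E\sup_F|u-u_M^N|\le A+\frac B{\sqrt N}.\label{e:mean}
\end{gather}
Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item In $A$ one may use $|v|_\infty(\eps)$ in place of $v(F,\eps)$. Under a uniform
exterior ball condition one may use $2\eps\adiam(D)$.
\item If $D$ is $\delta$-defective convex, one may use
$\theta=\bigl(1-\frac{\beta^2(1-\delta)}{8d}\bigr)^M\sqrt{\ell/\eps}$.
\item Let $F$ be compact, or let $D$ be regular and $F=D$. For any choice of a
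$(\beta,\eps_0)$-distance for each $\eps_0>0$,
\[
\lim_{\eps_0\to0}\ \limsup_{M\to\infty}\ \limsup_{N\to\infty}\ \E\sup_F|u-u_M^N|=0 .
\]
For a fixed $(\beta,0)$-distance the outer limit is not needed.
\end{enumerate}
\proofin{pf:mc}
\end{thm}

\begin{rem}\label{r:compare}
We compare this with \cite[Theorem 2.26]{BCLPZ}. The quantities $C_1$ and $C_2$ are the
same.
\begin{enumerate}[label=(\roman*)]
\item \emph{Improvements.} The second term of $A$ is halved, and the exponent in $\theta$
has $2\ell^2$ in place of $3\ell^2$. Part (b) does not require a Lipschitz boundary.

\item \emph{Corrections.} The printed statement has $C_2$ for $2C_2^2$ in \eqref{e:tail},
$\eps\adiam(D)$ in (a), and $4d$ for $8d$ in (b). It also omits the limit in $\eps_0$
from (c), although the introduction of \cite{BCLPZ} includes it. Each of these four
versions is false, by Section~\ref{s:tests}. The condition $\delta\ge0$ is used in
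\cite{BCLPZ} without being stated.

\item \emph{Two printed values that we neither prove nor refute.} The constant $B$ is
printed as $C_2(\sqrt{C_1+\log2}+1)$. That value comes from integrating a tail bound with
denominator $C_2^2$, which Test~1 rules out. Applied to the correct bound, the same
integration gives $\sqrt2$ times the printed value, and our $B$ is smaller than that.

Also, $A$ is printed with $1$ in place of $\kappa$. The proof in \cite{BCLPZ} bounds
$|x-y|$ by $|x-y|^\alpha$ within a grid cell, so it presupposes that the mesh $\ell/n$ is
at most $1$. In that range $\kappa\le1$, and the printed term follows from ours. For a
coarser mesh we keep the factor $\kappa$.
\end{enumerate}
\end{rem}

\section{The counterpart for DNNs}\label{s:dnn}

A ReLU network is a composition of affine maps, with $t\mapsto t^+$ applied to each
coordinate between consecutive maps. Its depth is the number of affine maps, and its size
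is the number of their nonzero coefficients.

\begin{thm}\label{t:dnn}
\textbf{Assumption.} Let $\adiam(D)<\infty$, $0<\gamma\le\frac12$ and $0<\eta<1$. Put
\[
H=(8|g|_\alpha+|f|_\infty)\max\{\adiam(D),1\},\qquad
\eps=\frac1d\min\Bigl\{\frac\gamma{2H},\frac18\Bigr\}^{2/\alpha},\qquad\beta=\frac13 .
\]
Let $M\ge1$ be the least integer with $2C_0\theta\le\gamma/8$, where $\theta$ is taken
from Theorem~\ref{t:main}, and from its part \textup{(b)} if $D$ is $\delta$-defective
convex. Let $\phi_g,\phi_f,\phi_r$ be ReLU networks with
\[
|g-\phi_g|_\infty\le\frac\gamma6,\qquad
|f-\phi_f|_\infty\le\min\Bigl\{|f|_\infty,\frac{d\gamma}{6M\ell^2}\Bigr\},\qquad
|r-\phi_r|_\infty\le\frac\eps3 ,
\]
and let $S=d+\size(\phi_f)+\size(\phi_g)+\size(\phi_r)$.

\smallskip\noindent\textbf{Conclusion.} There is an explicit random ReLU network
$\mathbb U$ with $\PP(\sup_D|u-\mathbb U|\ge\gamma)\le\eta$ and
\begin{equation}\label{e:size}
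\size(\mathbb U)=\mathcal O\Bigl(\frac{m^3}{d\gamma^2}\log\frac d\gamma\,
\Bigl[dm+\log\frac1\eta\Bigr]\log(2+|\phi_r|_1)\,S\Bigr).
\end{equation}
Here $m=d^2\gamma^{-4/\alpha}\log\frac1\gamma$ in general, and $m=d\log\frac d\gamma$ in
the defective convex case. The implied constant depends only on $\alpha$, $\delta$ and
upper bounds for $\ell$, $\adiam(D)$, $|f|_\infty$, $|f|_\alpha$, $|g|_\infty$ and
$|g|_\alpha$.
\proofin{pf:dnn}
\end{thm}

\section{Proofs}\label{s:proofs}

\subsection{Proofs for Subsection~\ref{ss:rep}}\label{pf:rep}

\begin{proof}[Proof of Proposition~\ref{p:ug}]
Formula \eqref{e:dynkin} with $\varphi=|\cdot-x|^2$ gives
$d\,v(x)=\E|W_\tau^x-x|^2\le\ell^2$. By \eqref{e:rep},
\[
|u(x)-g(x)|\le\E|g(W^x_\tau)-g(x)|+|f|_\infty v(x).
\]
The expectation is at most $2|g|_\infty$. By Jensen's inequality it is also at most
$|g|_\alpha(d\,v(x))^{\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ball}]
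Fix $x\in D$, a nearest boundary point $y$, and an annulus admissible at $y$. With
$s=|z-a|$, put
\[
w(z)=\frac{R_1^2-s^2}d\Bigl(1-\frac{R_0^d}{s^d}\Bigr).
\]
Then $w\ge0$ on $\oD$. Using $\Delta s^p=p(p+d-2)s^{p-2}$ we find
$\frac12\Delta w=-1-R_1^2R_0^d\,s^{-d-2}\le-1$. Hence $v\le w$ by \eqref{e:dynkin}. At
$z=x$ we have $s-R_0\le|x-y|=r(x)$, so $1-(R_0/s)^d\le d(1-R_0/s)\le d\,r(x)/R_0$. Thus
\[
v(x)\le\frac{R_1^2-R_0^2}{R_0}\,r(x)\le2\,\frac{(R_1-R_0)R_1}{R_0}\,r(x).
\]
Now take the infimum over the annuli.
\end{proof}

\subsection{Proofs for Subsection~\ref{ss:wos}}\label{pf:wos}

Let $\sigma$ be the exit time of $W^x$ from the ball with centre $x$ and radius $\rho$.
By symmetry, $W^x_\sigma$ has the law of $x+\rho U$. The Green function is the density of
the mean occupation time, and $\E\sigma=\rho^2/d$. So by scaling, for bounded Borel $h$,
\begin{equation}\label{e:occ}
\E h(W^x_\sigma)=\E h(x+\rho U),\qquad
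\E\int_0^\sigma h(W_t^x)\,dt=\frac{\rho^2}d\,\E h(x+\rho Y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:step}]
Take $\rho=\tr(x)$, so that $\sigma\le\tau$. The strong Markov property turns
\eqref{e:rep} into $u(x)=\E u(W^x_\sigma)+\E\int_0^\sigma f(W^x_t)\,dt$. By \eqref{e:occ}
this is the first identity. The second is the case $f=1$, $g=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:shell}]
Let $\lambda>0$, and let $V\ge0$ be continuous on $\oD$ with
\begin{equation}\label{e:lyap}
V\ge1\quad\text{and}\quad PV\le\lambda V\qquad\text{on }\{r\ge\eps\}.
\end{equation}
On $\{T>k\}$ we have $r(X_k^x)\ge\eps$, so
\[
\E[V(X^x_{k+1});T>k+1]\le\E[PV(X^x_k);T>k]\le\lambda\,\E[V(X^x_k);T>k].
\]
By induction, $\PP(T>M)\le\E[V(X^x_M);T>M]\le\lambda^MV(x)$. It remains to choose $V$.

\smallskip\emph{General domains.} Take $V(y)=2-|y-x|^2/\ell^2$. Then $1\le V\le2$ and
$PV=V-\tr^{\,2}/\ell^2$. On $\{r\ge\eps\}$ this is at most
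$(1-\beta^2\eps^2/(2\ell^2))V$. So \eqref{e:lyap} holds with
$\lambda=\exp(-\beta^2\eps^2/(2\ell^2))$.

\smallskip\emph{Defective convex domains.} Let $\psi=\sqrt r$ and
$0\le\varphi\in C_c^\infty(D)$. The function $\varphi/(2\psi)$ is nonnegative, Lipschitz
and compactly supported, so we may test the inequality for $\Delta r$ with it. Since
$|\nabla r|=1$ almost everywhere and $r\le\rad(D)$,
\[
\int\nabla\psi\cdot\nabla\varphi
=\int\nabla r\cdot\nabla\frac\varphi{2\psi}+\int\frac\varphi{4\psi^3}
\ge\int\Bigl(1-\frac{\delta r}{\rad(D)}\Bigr)\frac\varphi{4\psi^3}
\ge\frac{1-\delta}4\int\frac\varphi{\psi^3}.
\]
That is, $-\frac12\Delta\psi\ge\frac{1-\delta}8\psi^{-3}$ in the sense of distributions.
Let $y\in D$ and $\rho<r(y)$. Apply \eqref{e:dynkin} and \eqref{e:occ} to mollifications
of $\psi$ on the ball with centre $y$ and radius $\rho$. Both $\psi$ and $\psi^{-3}$ are
continuous near the closed ball, so in the limit
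\[
\E\psi(y+\rho U)\le\psi(y)-\frac{(1-\delta)\rho^2}{8d}\,\E\bigl[\psi(y+\rho Y)^{-3}\bigr].
\]
In particular all these spherical means are at most $\psi(y)$. The law of $Y$ is radial,
so $\E\psi(y+\rho Y)\le\psi(y)$. Jensen's inequality then gives
$\E[\psi(y+\rho Y)^{-3}]\ge\psi(y)^{-3}$, and therefore
\[
\E\psi(y+\rho U)\le\Bigl(1-\frac{(1-\delta)\rho^2}{8d\,r(y)^2}\Bigr)\psi(y).
\]
By continuity this also holds for $\rho=r(y)$. Taking $\rho=\tr(y)$, we obtain
\eqref{e:lyap} for $V=\psi/\sqrt\eps$ and $\lambda=1-\beta^2(1-\delta)/(8d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:small}]
By \eqref{e:dynkin}, $d\,v(x)=\E|W_\tau^x|^2-|x|^2$. If $D$ is regular, the right side is
continuous on $\oD$ and zero on $\partial D$. Hence $|v|_\infty(\eps)\to0$.

For general $D$, let $v_\eps\le v$ be the mean exit time from the open set $\{r>\eps\}$,
equal to zero outside that set. The strong Markov property at $\sigma$ gives
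$v_\eps\le Pv_\eps+\tr^{\,2}/d$. By \eqref{e:step}, the bounded function
$w_\eps=v-v_\eps$ satisfies $Pw_\eps\le w_\eps$. It equals $v$ at $X_T^x$, so optional
stopping yields $v(x,\eps)\le w_\eps(x)$. This bound does not involve $\tr$.

As $\eps\downarrow0$, the exit times from $\{r>\eps\}$ increase to $\tau$ by continuity of
the paths, so $w_\eps\downarrow0$. Once $F\subset\{r>\eps\}$, the function $w_\eps$ is
continuous on $F$. By Dini's theorem the convergence is uniform on $F$.
\end{proof}

\subsection{Proof for Subsection~\ref{ss:bias}}\label{pf:bias}

\begin{proof}[Proof of Proposition~\ref{p:bias}]
By \eqref{e:step}, the $k$th term of the sum in \eqref{e:Z}, with its factor $1/d$, has
mean $\E u(X^x_{k-1})-\E u(X^x_k)$. The sum telescopes, which proves the identity.

Use the first bound of Proposition~\ref{p:ug} on $\{T\le M\}$ and the second on
$\{T>M\}$. Since $\Phi$ is concave and $\Phi(0)=0$, Jensen's inequality gives
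\[
|u(x)-u_M(x)|\le\Phi\bigl(\E[v(X_M^x);T\le M]\bigr)+C_0\,\PP(T>M).
\]
Finally, $Pv\le v$ implies $\E[v(X_M^x);T=k]\le\E[v(X_k^x);T=k]$ for $k\le M$. Summing
over $k$ shows that the argument of $\Phi$ is at most $v(x,\eps)$.
\end{proof}

\subsection{Proofs for Subsection~\ref{ss:mc}}\label{pf:mc}

We use two textbook facts. The isodiametric inequality says that a set of diameter $t$
has volume at most that of a ball of diameter $t$ \cite[Section 2.2]{EG}. Hoeffding's
lemma says that $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2c^2/2}$ for all real $\lambda$
if $|\xi|\le c$ \cite[Lemma 2.2]{BLM}.

\begin{proof}[Proof of Lemma~\ref{l:net}]
Let $h=\ell/(n-1)$, and let $\Xi$ be a maximal subset of $D$ with mutual distances
greater than $h$. The balls of diameter $h$ around its points are disjoint, and their
union has diameter at most $\ell+h=nh$. Hence $\Xi$ has at most $n^d$ points. By
maximality, each $x\in D$ is within $h$ of some $y\in\Xi$.

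Put $\Lambda=1+|\tr|_1$. For $|e|\le1$, the map $z\mapsto z+\tr(z)e$ is
$\Lambda$-Lipschitz from $\oD$ to $\oD$. Thus $|X_k^x-X_k^y|\le\Lambda^kh$. In the $k$th
terms of $Z(x)$ and $Z(y)$, the two radii and the two arguments of $f$ also differ by at
most $\Lambda^kh$. The radii are at most $\ell/2$. Writing
$\Sigma=\sum_{k=1}^M\Lambda^k$, we get
\[
|Z(x)-Z(y)|\le\Sigma\,h^\alpha
\Bigl(|g|_\alpha+\frac{\ell^2|f|_\alpha+\ell|f|_\infty h^{1-\alpha}}d\Bigr).
\]
By the binomial theorem $\Sigma+1\le(\Lambda+1)^M$. So
$\Sigma^{1/\alpha}\le(\Sigma+1)^{1/\alpha}-1\le(n-1)/K$, which means that
$\Sigma h^\alpha\le(\ell/K)^\alpha$. Also $h^{1-\alpha}\le2\kappa$, because $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume $C_2>0$, since otherwise $u=u_M^N=0$. Let $Q=\max_\Xi|u_M^N-u_M|$. The
bound of Lemma~\ref{l:net} passes from $Z$ to its averages $u_M^N$ and $u_M$. With
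Propositions~\ref{p:bias} and~\ref{p:shell}, this gives
\[
\sup_F|u-u_M^N|\le\Phi\bigl(v(F,\eps)\bigr)+2C_0\theta+2\omega+Q=A+Q .
\]
We have $|Z|\le C_2$ and $n^d=e^{C_1}$. By Hoeffding's lemma and independence, for
$\lambda\ge0$,
\[
\E e^{\lambda Q}\le\sum_{y\in\Xi}\sum_\pm\E e^{\pm\lambda(u_M^N(y)-u_M(y))}
\le2\exp\Bigl(C_1+\frac{\lambda^2C_2^2}{2N}\Bigr).
\]
Markov's inequality with $\lambda=N(\gamma-A)^+/C_2^2$ gives \eqref{e:tail}. Jensen's
inequality with $\lambda=\sqrt{2N(C_1+\log2)}/C_2$ gives $\E Q\le B/\sqrt N$, and hence
\eqref{e:mean}.

Part (a) follows from $v(F,\eps)\le|v|_\infty(\eps)$ and Proposition~\ref{p:ball}. Part
(b) follows by using the second bound of Proposition~\ref{p:shell}. For (c), let
$N\to\infty$, then $K\to\infty$, then $M\to\infty$ in \eqref{e:mean}. What remains is
$\Phi(v(F,\eps))$. By Proposition~\ref{p:small} it tends to zero as $\eps=\eps_0\to0$.
For a $(\beta,0)$-distance we can let $\eps\to0$ with $\tr$ fixed.
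\end{proof}

\subsection{Proof for Section~\ref{s:dnn}}\label{pf:dnn}

We use the following result (\cite[Proposition 3]{Ya}, \cite[Proposition III.3]{EPGB}).
For $c\ge1$ and $0<\zeta<\frac12$ there is a ReLU network $\Pi$, of size and depth
$\mathcal O(\log(c/\zeta))$, such that $|\Pi(a,b)-ab|\le\zeta$ on $[-c,c]^2$.

We also use the usual counting rules \cite[Section II]{EPGB}, which rest on
$t=t^+-(-t)^+$. Carrying a number through a layer costs $\mathcal O(1)$ coefficients. A
chain of networks can be composed with at most four times their total size, because only
the first and last layer of each is duplicated. For networks of equal depth, sizes add
under parallel evaluation and linear combination. Finally, we may assume that the depth
is at most the size plus one, since a network with a zero matrix is constant.

\begin{proof}[Proof of Theorem~\ref{t:dnn}]
\emph{Sampling error.} Let $\tr=(\phi_r-\eps/3)^+$. Then $r-2\eps/3\le\tr\le r$, so $\tr$
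is a $(\frac13,\eps)$-distance, and $|\tr|_1\le|\phi_r|_1$. Write $a=\max\{\adiam(D),1\}$
and $t=\min\{\gamma/(2H),1/8\}$. Then
\[
\Phi\bigl(2\eps\adiam(D)\bigr)\le2a|g|_\alpha t+2a|f|_\infty t^2\le Ht/4\le\gamma/8 .
\]
Choose $K\ge\max\{\ell,1\}$ with $2\omega\le\gamma/8$ and
$K=\mathcal O(\gamma^{-1/\alpha})$. For $F=D$ we now have $A\le3\gamma/8$. With
\[
N=1+\bigl\lfloor128\,\gamma^{-2}C_2^2\bigl(C_1+\log(2/\eta)\bigr)\bigr\rfloor,
\]
estimate \eqref{e:tail} gives $\PP(\sup_D|u-u_M^N|\ge\gamma/2)\le\eta$.

\smallskip\emph{Construction.} Take $\Pi$ with $c=1+\ell^2+2|f|_\infty$ and
$\zeta=\gamma/(6M(1+2|f|_\infty))$. For one sample $(U_1,\dots,U_M,Y)$, start from
$(z,s)=(x,0)$ and apply, for $k=1,\dots,M$,
\begin{equation}\label{e:block}
(z,s)\longmapsto\Bigl(z+\tr(z)U_k,\ \
s+\tfrac1d\,\Pi\bigl(\Pi(\tr(z),\tr(z)),\,\phi_f(z+\tr(z)Y)\bigr)\Bigr).
\end{equation}
Then output $\phi_g(z)+s$. Let $\mathbb U(x)$ be the average of the outputs over the $N$
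samples that define $u_M^N$. Since $|\phi_f|\le2|f|_\infty$ on $\oD$, all arguments of
$\Pi$ lie in $[-c,c]$. On $D$ we therefore have
\[
|\mathbb U-u_M^N|\le|g-\phi_g|_\infty
+\frac Md\Bigl(\ell^2|f-\phi_f|_\infty+(1+2|f|_\infty)\zeta\Bigr)\le\frac\gamma2 .
\]
This proves the error bound.

\smallskip\emph{Size.} The definition of $M$ gives $M=\mathcal O(m)$, so
$\log(c/\zeta)=\mathcal O(\log\frac d\gamma)$. The map \eqref{e:block} evaluates $\phi_r$
and $\phi_f$ once and $\Pi$ twice, while carrying $\mathcal O(d)$ numbers. It thus has size
$\mathcal O(dS\log\frac d\gamma)$, with a depth that does not depend on the sample. Hence
$\size(\mathbb U)=\mathcal O(NMdS\log\frac d\gamma)$. Substituting $C_2=\mathcal O(m/d)$
and $C_1=\mathcal O(dm\log(2+|\phi_r|_1))$ into $N$ gives \eqref{e:size}.
\end{proof}

\section{Tests of the constants}\label{s:tests}

These examples justify Remark~\ref{r:compare}(ii). Two of them use Cram\'er's lower bound
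\cite[Theorem 2.2.3]{DZ}. For the average $\bar\xi_k$ of $k$ independent copies of a
bounded variable $\xi$, and an open set $G\subset\R$, it states that
\[
\liminf_{k\to\infty}\frac1k\log\PP(\bar\xi_k\in G)\ge-\inf_GI,\qquad
I(y)=\sup_t\bigl(ty-\log\E e^{t\xi}\bigr).
\]

\paragraph{Test 1: the denominator in the tail bound.}
Let $D$ be the unit ball, $\tr=r$, $F=\{0\}$, $\eps\le1$ and $f=0$. Let
$g(x)=\max\{-1,\min\{1,jx_1\}\}$ with $j\ge1$. The walk reaches $\partial D$ in one step,
so $u_M^N(0)$ is an average of $N$ copies of $\xi=g(U)$. Moreover $u(0)=0$, $C_2=1$ and
$v(F,\eps)=0$, so $A\to0$ as $K,M\to\infty$.

Suppose that \eqref{e:tail} held here with a denominator $c$. Letting $N\to\infty$ and then
$K,M\to\infty$, we would get $I(y)\ge y^2/c$ for all $y>0$. But
$I(y)\sim y^2/(2\E\xi^2)$ as $y\to0$, and $\E\xi^2\to1$ as $j\to\infty$. Hence $c\ge2$.
Thus neither $C_2$ nor $C_2^2$ is an admissible denominator, and the factor $2$ is sharp.

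\paragraph{Test 2: the exterior ball constant and the limit in $\eps_0$.}
Let $d=10$, $D=\{1<|x|<3\}$, $f=1$ and $g=0$. Then $\adiam(D)\le6$: at an inner boundary
point use $D$ itself, and at an outer one take $R_1=R_0+6$ with $R_0\to\infty$. The
solution is
\[
u(x)=\frac1{10}\Bigl(1-|x|^2+8\,\frac{1-|x|^{-8}}{1-3^{-8}}\Bigr),
\]
whose radial derivative at $|x|=1$ exceeds $6.2$. The function
$\tr=\min\{r,100(r-0.99\eps)^+\}$ is a $(1,\eps)$-distance. A walk started at
$|x|=1+0.99\eps$ never moves, so $u_M^N(x)=0$ for all $M$ and $N$. However
$u(x)>6.1\eps$ when $\eps$ is small.

So the error does not tend to zero for fixed $\eps_0=\eps$. It also exceeds
$\eps\adiam(D)$, which would be the limit of the right side of \eqref{e:mean} if (a) held
without the factor $2$.

\paragraph{Test 3: the rate on convex domains.}
Let $D=(-1,1)^d$, $\delta=0$, $f=1$, $g=0$ and $\tr=\beta r$ with $\beta<1$. Suppose that
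(b) held with $\lambda=1-\beta^2/(4d)$ as the base. Take $\eps=\eps_0=\lambda^{2M/3}$,
and let $N\to\infty$ and then $K\to\infty$ in \eqref{e:mean}. By
Propositions~\ref{p:ball} and~\ref{p:bias} we would obtain
\begin{equation}\label{e:false}
\sup_{x\in D}\E v(X_M^x)\le C\lambda^{2M/3}\le Ce^{-\beta^2M/(6d)},
\end{equation}
with $C$ independent of $M$.

Start at $x=(-1+r_0,0,\dots,0)$ with $r_0=1/(4M)$. Put
$\xi_k=\log(1+\beta\langle U_k,e_1\rangle)$ and $\Gamma_k=\xi_1+\dots+\xi_k$. On the event
$\{\max_{k\le M}\Gamma_k\le0\}$, induction shows that $r(X_k^x)=r_0e^{\Gamma_k}$ and that
the last $d-1$ coordinates of $X^x_k$ are at most $kr_0\le\frac14$ in absolute value. At
such points, comparison with a tangent inscribed ball of radius $\frac12$ gives
$v\ge r(1-r)/d\ge r/(2d)$.

If $\Gamma_M\le0$, the cyclic shift of $(\xi_1,\dots,\xi_M)$ that starts just after a
maximum of $\Gamma$ has only nonpositive partial sums. All $M$ shifts have the same law, so
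\[
\E v(X_M^x)\ge\frac{r_0}{2dM}\,\E\bigl[e^{\Gamma_M};\Gamma_M\le0\bigr].
\]
Since $\E\xi_1<0$, Cram\'er's bound with $G=(-s,0)$ and $s\downarrow0$ shows that the
right side is at least $e^{-(I(0)+o(1))M}$. The convex function
$t\mapsto\E e^{t\xi_1}$ equals $1$ at $t=0$ and at $t=1$, so its minimum lies in $[0,1]$.
There it equals $1+t(t-1)\beta^2/(2d)+\mathcal O(\beta^3)$. Hence
$I(0)=\beta^2/(8d)+\mathcal O(\beta^3)$, which contradicts \eqref{e:false} for small
$\beta$.

\end{document}
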